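\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\thmlabel}{}
\newtheorem*{innernamed}{\thmlabel}
\newenvironment{named}[1]{\renewcommand{\thmlabel}{#1}\begin{innernamed}}{\end{innernamed}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Fewer Pareto Optima for Sparse Solutions and Many Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a binary optimization problem with $n$ variables, one arbitrary objective, and $d$ linear objectives whose coefficients are independent with densities at most $\phi$. Moitra and O'Donnell bounded the expected number of Pareto optima by $2(4\phi d)^{d(d+1)/2}n^{2d}$. We show that if every solution has at most $k$ ones, then the right bound is essentially
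\[
\frac nk\cdot\Bigl(\frac{\phi k^2}{d^2}\Bigr)^{d}.
\]
Thus the exponent on the number of variables does not grow with $d$. For tours, trees, paths or matchings in a graph on $v$ vertices, and constant $d$ and $\phi$, the bound drops from $v^{4d}$ to $v^{2d+1+o(1)}$. Even without sparsity the dependence on $d$ is new: for constant $\phi$, the expected number of Pareto optima stays subexponential for all $d=o(n)$. We give nearly matching lower bounds in both regimes.

The proof moves the coefficients slightly in favor of a given solution. This turns the count of Pareto optima into a packing problem with one metric per objective, and we show that these metrics can seldom be small simultaneously.
\end{abstract}

\section{Introduction}

We ask how the smoothed number of Pareto optima depends on the size of the solutions and on the number of objectives.

\subsection{Pareto optima and smoothed analysis}

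A solution of a problem with several objectives is \emph{Pareto optimal} if no other solution is at least as good in all of them. The Pareto optima are the candidates one would present to a decision maker. They are also the states kept by dynamic programs such as the Nemhauser--Ullmann knapsack algorithm~\cite{NU69}. In the worst case there are exponentially many, already for two linear objectives.

Smoothed analysis~\cite{ST04} asks whether such examples survive a little noise. We use the model of Beier and V\"ocking~\cite{BV04}, as extended to many objectives in~\cite{RT09}. An adversary chooses a set of solutions in $\{0,1\}^n$ and one objective. For each coefficient of $d$ further, linear objectives, the adversary chooses only a density on $[-1,1]$ bounded by $\phi$.

\subsection{Previous work}

For $d=1$, Beier and V\"ocking~\cite{BV04} proved an upper bound of $O(\phi n^4)$ and a lower bound of $\Omega(n^2)$ on the expected number of Pareto optima. Beier, R\"oglin and V\"ocking~\cite{BRV07} improved the upper bound to $O(\phi n^2)$. R\"oglin and Teng~\cite{RT09} gave a polynomial bound for every constant $d$, of degree $d^{\Theta(d)}$. Moitra and O'Donnell~\cite{MO12} then proved the bound
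\begin{equation}\label{eq:mo}
2\,(4\phi d)^{d(d+1)/2}\,n^{2d},
\end{equation}
and asked whether the factor in front of $n^{2d}$ can be reduced. For constant $d$ and quasiconcave densities, Brunsch and R\"oglin~\cite{BR15} obtained $O(\phi^dn^{2d})$. Lower bounds of $\Omega(n^d)$ and $\Omega(\phi^dn^{d-1.5})$ for constant $d$ are due to Brunsch, Goyal, Rademacher and R\"oglin~\cite{BGRR14}. See~\cite{Rog20} for a survey.

These upper bounds have two limitations. First, they pay for all $n$ variables in every objective, although in many problems a solution uses only $k\ll n$ of them. One can count fewer boxes in the proofs of~\cite{MO12,BR15} and so replace $n^{2d}$ by $(nk)^d$. The factor $n^d$ remains, because it comes from a union bound over one index per objective. Second, the bounds are designed for small $d$. For instance, \eqref{eq:mo} exceeds the trivial bound $2^n$ once $d$ is of order $\sqrt{n/\log n}$.

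\subsection{Our contribution}

We remove both limitations, for arbitrary bounded densities.

For constant $d$ we prove the bound $O\bigl((n/k)^{1+\gamma}(\phi k^2)^d\bigr)$ for every $\gamma>0$. So the unused variables are paid for once in total, rather than once per objective. Suppose the solutions are Hamiltonian cycles, spanning trees, simple paths or matchings in a graph on $v$ vertices, and $\phi$ is constant. Then we get $v^{2d+1+o(1)}$, where the earlier theorems give $v^{4d}$ and their proofs give $v^{3d}$.

For $\ln^2(en)\le d\le n$ we prove the bound $(C\phi n^2/d^2)^d$, together with a version for sparse solutions. Thus the factor $d^{d(d+1)/2}$ in \eqref{eq:mo} is replaced by $d^{-2d}$. For $d=n^{a}$ with $0<a<1$, this lowers the exponent on $n$ to $(2-2a+o(1))d$.

Lower bounds show that all of these exponents are the best possible in the model. The remaining gaps are a polylogarithmic factor per objective and the factor $(n/k)^\gamma$.

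\section{Our results and approach}

\subsection{Problem definitions}

Fix integers $1\le d\le k\le n$ and a nonempty set $S\subseteq\{0,1\}^n$ of \emph{solutions}, each with at most $k$ ones. The choice $k=n$ puts no restriction on $S$. We write $|x|$ for the number of nonzero entries of a vector $x$. For a matrix $V$ we write $V^i$ for its $i$th row and $V_j$ for its $j$th column. The letter $C$ denotes an absolute constant, which may change from one occurrence to the next.

\paragraph{Objectives.} Let $V$ be a $d\times n$ matrix with independent entries, each having a density on $[-1,1]$ bounded by $\phi$. Necessarily $\phi\ge 1/2$. Let $w\colon S\to\R$ be a fixed injective function. The objectives of $x$ are $V^1x,\dots,V^dx$ and $w(x)$, and all are to be maximized.

\paragraph{Pareto optima.} A solution $z\ne x$ \emph{dominates} $x$ if $Vz\ge Vx$ entrywise and $w(z)>w(x)$. We write $\PO$ for the set of undominated solutions.

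\subsection{Our results}

Throughout, $L=\ln(en/d)\ge 1$.

\begin{named}{Main Theorem}\leavevmode
\begin{enumerate}
\item[(a)] For every $0<\gamma\le 1$,
\[
\E|\PO|\le \Bigl(\frac nk\Bigr)^{1+\gamma}\bigl((2d)^{C/\gamma}\,\phi k^2\bigr)^d .
\]
\item[(b)] If $d\ge L^2$, then
\[
\E|\PO|\le \Bigl(\frac{C\phi\,\min\{n,kL\}^2}{d^2}\Bigr)^d .
\]
\end{enumerate}
\end{named}

Using (a) when $d<L^2$ and (b) otherwise, we obtain for all values of the parameters
\begin{equation}\label{eq:all}
\E|\PO|\le \Bigl(\frac nk\Bigr)^{1+\gamma}\Bigl((2L)^{C/\gamma}\cdot\frac{\phi k^2}{d^2}\Bigr)^d .
\end{equation}

\begin{named}{Lower Bound Theorem}
Let $\phi\ge2$. There are instances of the following two kinds, in which every entry of $V$ is uniform on an interval of length $1/\phi$.
\begin{enumerate}
\item[(a)] If $\phi^d\,n/k\le 2^{k/8}$, there is an instance with
$\displaystyle \E|\PO|\ge c_d\,\frac nk\Bigl(\frac{\phi k^2}{\ln^3k}\Bigr)^d$,
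where $c_d>0$ depends only on $d$.
\item[(b)] If $\phi^d\le 2^{k/8}$, there is an instance with
$\displaystyle \E|\PO|\ge \Bigl(\frac{\phi k^2}{Cd^2\ln^3(ek/d)}\Bigr)^d$.
\end{enumerate}
\end{named}

One consequence is a threshold. For constant $\phi\ge2$ and $k=n$, the largest possible value of $\E|\PO|$ is $2^{o(n)}$ if and only if $d=o(n)$. One direction is \eqref{eq:all}. For the other, apply the lower bound (b) with $d$ a small constant multiple of $n$, and note that further objectives can only enlarge $\PO$.

\subsection{Our approach}

\paragraph{Shifting.} The proofs in~\cite{MO12,BR15} recover a Pareto optimum from a few clues and most of the matrix $V$. We start instead from the idea in Ta-Shma's proof of the Isolation Lemma~\cite{TS15}: if the weights are changed in favor of a winner, then it wins by a margin. We raise the columns of $V$ used by $x$. We do this on the scale of quantiles, so that the shapes of the densities play no role. After a change of variables, the Pareto optima become solutions whose objective vectors are separated from one another. It remains to bound how many separated vectors can fit.

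\paragraph{The boundary.} A typical quantile can be moved by about $1/k$ at little cost. Cancellation in the Jacobian even allows about $\sqrt d/k$. However, a quantile near the end of $[0,1]$ has no room to move, and making room for all $dn$ entries is affordable only for moves of about $1/n$. We therefore move extreme entries less. The price is that each objective gets its own weighted Hamming metric, in which some pairs of solutions are very close.

\paragraph{Paying for the boundary once.} In any one row, the most extreme of $n$ quantiles is at distance about $1/n$ from the boundary. But different rows have different extreme columns. In every column, even the \emph{product} of the $d$ distances is at least roughly $1/n$. Our packing argument loses essentially only this product. Enlarging the cube of quantiles slightly, mostly near its corner, improves the loss from $n$ to $n/k$.

\section{Outline of the proof}

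We now state four lemmas and derive the Main Theorem from them. They are proved in Sections~\ref{sec:shift}--\ref{sec:tent}. The lower bounds are proved in Section~\ref{sec:lower}. Besides textbook facts, we use the following consequence of theorems of Rogozin and Ball; see~\cite[Theorem~1.2]{RV15}.

\begin{named}{Density Fact}
If $X_1,\dots,X_h$ are independent with densities at most $\phi$, and $a\in\R^h$ is nonzero, then $\sum_j a_jX_j$ has density at most $\sqrt2\,\phi/\|a\|_2$.
\end{named}

\subsection{Shifts and separated sets}

Let $Q^i_j\colon[0,1]\to[-1,1]$ be the quantile function of $V^i_j$, with $Q^i_j(0)=-1$. Extend it to $[0,2]$ by $Q^i_j(u)=Q^i_j(1)+(u-1)/\phi$ for $u>1$. The distribution function of $V^i_j$ is $\phi$-Lipschitz, so
\begin{equation}\label{eq:quant}
Q^i_j(u')-Q^i_j(u)\ge (u'-u)/\phi\qquad\text{for }0\le u\le u'\le2 .
\end{equation}
We write $Q(U)$ for the matrix with entries $Q^i_j(U^i_j)$. If $U$ is uniform on $[0,1]^{d\times n}$, then $Q(U)$ is distributed as $V$.

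\begin{definition}
A \emph{shift} consists of a Borel set $\Omega$ with $[0,1]^d\subseteq\Omega\subseteq[0,2]^d$ and Borel maps $\tau\colon\Omega\to[0,1]^d$ and $J\colon\Omega\to[0,\infty)$ such that, for every Borel $f\ge0$ on $\R^d$,
\begin{equation}\label{eq:cov}
\int_{[0,1]^d}f(v)\,dv\le\int_\Omega f\bigl(u-\tau(u)\bigr)J(u)\,du .
\end{equation}
\end{definition}

Given a shift, let $U$ be a $d\times n$ matrix whose columns are independent and uniform on $\Omega$. Define a matrix $W$ and seminorms $\rho^1,\dots,\rho^d$ on $\R^n$ by
\[
W^i_j=Q^i_j(U^i_j)-\frac{\tau^i(U_j)}{2\phi},\qquad
\rho^i(\Delta)=\frac1{2\phi}\sum_j\tau^i(U_j)\,|\Delta_j| .
\]
Since $\phi\ge1/2$, all entries of $W$ lie in $[-3,3]$.

\begin{definition}
A set $X\subseteq S$ is \emph{separated} if for all distinct $x,z\in X$ there is a row $i$ with $|W^i(x-z)|>\rho^i(x-z)$. Let $\alpha=\alpha(U)$ be the largest size of a separated set.
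\end{definition}

\begin{named}{Shifting Lemma}
For every shift,
$\displaystyle\E|\PO|\le\vol(\Omega)^n\cdot\E\Bigl[\alpha\cdot\max_{x\in S}\prod_{j:\,x_j=1}J(U_j)\Bigr]$.
\end{named}

\subsection{Boxes and depth}

Fix $\eps>0$ and integers $A\ge2$ and $s\ge1$. A \emph{box} is a translate of $[0,\eps]^d$. The \emph{level} of $\Delta\in\{-1,0,1\}^n$ in row $i$ is
\[
\lev^i(\Delta)=\#\{l\in\{0,1,2,\dots\}:\rho^i(\Delta)\le2\eps A^{-l}\},
\]
which may be infinite. Thus for $l\ge1$,
\begin{equation}\label{eq:lev}
\lev^i(\Delta)\ge l\iff\rho^i(\Delta)\le2\eps A^{1-l}.
\end{equation}
The \emph{depth} of $\Delta$ is $\sum_i\lev^i(\Delta)$. Let $D=D(U)$ be the number of $\Delta\in\{-1,0,1\}^n$ that have depth at least $s$ and satisfy $\|W\Delta\|_\infty\le\eps$. The vector $\Delta=0$ is always counted.

\begin{named}{Packing Lemma}
If $X$ is separated and $\{Wx:x\in X\}$ lies in one box, then $|X|\le(dA)^sD$.
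\end{named}

\subsection{Two shifts}

The first shift is used for part (a). Its coordinates are never all small at once.

\begin{named}{Corner Lemma}
Let $0<\theta<1$, $\eta=1/(2k)$ and $p=\bigl((k/n)(1-\theta)^d\bigr)^{1/\theta}$. There is a shift with $\vol(\Omega)\le1+d/n$ and $J\equiv(1+\eta)^d$ such that, everywhere on $\Omega$,
\[
\tau^i\le2\eta\ \text{ for all }i,\qquad\text{and}\qquad\prod_{i=1}^d\tau^i\ge p\,\eta^d .
\]
\end{named}

The second shift is used for part (b). Let $\psi(u)=\min\{u,1-u\}$ and $0<\eta\le1/2$. The \emph{tent shift} is
\[
\Omega=[0,1]^d,\qquad\tau^i(u)=\eta\,\psi(u_i),\qquad J(u)=\exp\Bigl(-\eta\sum_i\psi'(u_i)\Bigr).
\]
It satisfies \eqref{eq:cov}, because $u\mapsto u-\eta\psi(u)$ is an increasing bijection of $[0,1]$ whose derivative is $1-\eta\psi'\le e^{-\eta\psi'}$ almost everywhere.

\begin{named}{Tent Lemma}
Suppose $d\ge L^2$. Suppose also that either $\Lambda=L$, or $k=n$ and $\Lambda=1$. Use the tent shift with
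\[
\eta=\frac1{2k}\sqrt{\frac d\Lambda},\qquad\eps=\frac{\eta d}{50\,\phi\Lambda},\qquad A=2,\qquad s=\lceil5L\rceil .
\]
Then the following hold.
\begin{enumerate}
\item[(i)] $\E|\PO|\le e^{5d/2}\,\E\alpha+1$.
\item[(ii)] For every $U$, the set $\{Wx:x\in S\}$ can be covered by $(C\phi k^2\Lambda^2/d^2)^d$ boxes.
\item[(iii)] $\E D\le C^d$.
\end{enumerate}
\end{named}

\subsection{Proof of the Main Theorem}

\paragraph{Part (a).} Use the Corner Lemma with $1/\theta=1+\gamma/3$, so that $1-\theta\ge\gamma/4$. The Shifting Lemma gives
\[
\E|\PO|\le e^d(1+\eta)^{dk}\,\E\alpha\le e^{3d/2}\,\E\alpha .
\]
Set
\[
A=\lceil(2d)^{3/\gamma}\rceil,\qquad \eps=\frac{\eta}{2\phi A},\qquad s=\lfloor\log_A(2^d/p)\rfloor+1 .
\]
Let $\Delta\neq0$ and pick $j$ with $\Delta_j\ne0$. For each row $i$ we have $\tau^i(U_j)\le2\eta A^{-\lev^i(\Delta)}$. At level $0$ this is part of the Corner Lemma. At higher levels it follows from \eqref{eq:lev} and $\tau^i(U_j)\le2\phi\rho^i(\Delta)$. Multiplying over $i$ shows that the depth of $\Delta$ is at most $\log_A(2^d/p)<s$. Hence $D=1$.

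We have $\log_Ad\le\gamma/3$ and $(1+\gamma/3)^2\le1+\gamma$. By the Packing Lemma, the number of members of a separated set that $W$ maps into one box is at most
\[
(dA)^s\le dA\,(2^d/p)^{1+\gamma/3}\le dA\,(64/\gamma^2)^d\,(n/k)^{1+\gamma}.
\]
All points $Wx$ lie in $[-3k,3k]^d$, which is covered by $\lceil6k/\eps\rceil^d\le(25\phi Ak^2)^d$ boxes. Multiplying these bounds proves (a), since $d$, $A$ and $\gamma^{-2}$ are each at most $(2d)^{C/\gamma}$.

\paragraph{Part (b).} Since $L\le\sqrt d$, we have $(2d)^s\le(2d)^{6\sqrt d}\le C^d$. The Packing Lemma and the Tent Lemma therefore give
\[
\E|\PO|\le e^{5d/2}\cdot(C\phi k^2\Lambda^2/d^2)^d\cdot(2d)^s\cdot\E D+1\le(C\phi k^2\Lambda^2/d^2)^d .
\]
Apply this once with $\Lambda=L$, and once with $k$ replaced by $n$ and $\Lambda=1$. \qed

\section{The Shifting Lemma}\label{sec:shift}

\begin{proof}[Proof of the Shifting Lemma]
For $x\in S$, let $E_x\subseteq[0,1]^{d\times n}$ be the set of matrices $U'$ such that $x$ is Pareto optimal when $V=Q(U')$. Then $\Pr[x\in\PO]=\vol(E_x)$. Let $T_xU$ be obtained from $U$ by replacing the column $U_j$ with $U_j-\tau(U_j)$ whenever $x_j=1$. Apply \eqref{eq:cov} to each of these columns, and use $[0,1]^d\subseteq\Omega$ for the others. This gives
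\[
\Pr[x\in\PO]\le\int_{\Omega^n}\mathbf 1[T_xU\in E_x]\prod_{j:\,x_j=1}J(U_j)\,dU .
\]
Now sum over $x$. It suffices to show that for every $U$ the set $X=\{x\in S:T_xU\in E_x\}$ is separated.

Take distinct $x,z\in X$, named so that $w(z)>w(x)$, and let $V=Q(T_xU)$. Since $x$ is Pareto optimal for this $V$, some row $i$ has $V^i(x-z)>0$. By \eqref{eq:quant} and the definition of $W$,
\[
V^i_j\le W^i_j-\frac{\tau^i(U_j)}{2\phi}\ \text{ if }x_j=1,\qquad
V^i_j=W^i_j+\frac{\tau^i(U_j)}{2\phi}\ \text{ if }x_j=0 .
\]
In the first case $x_j-z_j\ge0$, and in the second $x_j-z_j\le0$. Therefore
\[
0<V^i(x-z)\le W^i(x-z)-\rho^i(x-z).\qedhere
\]
\end{proof}

\section{The Packing Lemma}

We repeatedly fix one member of the set and sort the others by the row in which they are close to it. This branching resembles the Erd\H{o}s--Rado proof of the sunflower lemma~\cite{ER60}.

\begin{proof}[Proof of the Packing Lemma]
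Say that $F\subseteq X$ has \emph{type} $(l_1,\dots,l_d)$ if, for all $z,z'\in F$ and all $i$,
\[
|W^i(z-z')|\le\eps A^{-l_i}\qquad\text{and}\qquad\lev^i(z-z')\ge l_i .
\]
The set $X$ has type $(0,\dots,0)$. We claim that a nonempty set $F$ of type $(l_1,\dots,l_d)$ splits into at most $dA$ parts, each having a type obtained by increasing one $l_i$ by $1$.

Fix $x\in F$. For every $z\in F$ there is a row $i$ with $\rho^i(x-z)\le\eps A^{-l_i}$. For $z\ne x$ this holds because $X$ is separated, and for $z=x$ any row will do. Group the members of $F$ by such a row. Two members $z,z'$ of group $i$ satisfy $\rho^i(z-z')\le2\eps A^{-l_i}$ by the triangle inequality, so $\lev^i(z-z')\ge l_i+1$. The values $W^iz$ in this group lie in an interval of length $\eps A^{-l_i}$. Cutting that interval into $A$ equal pieces proves the claim.

After $s$ rounds, $X$ is split into at most $(dA)^s$ parts, and every difference of two members of a part is counted by $D$. Fixing one member of a part shows that the part has at most $D$ members.
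\end{proof}

\section{The Corner Lemma}

We move each coordinate in proportion to its distance from $1$. To this we add a correction, which is large only when the earlier coordinates have moved very little.

\begin{proof}[Proof of the Corner Lemma]
For $u\in[0,2]^d$ let $y_i=\max\{1-u_i,0\}$, and define
\[
P_0=1,\qquad P_i=P_{i-1}y_i+p,\qquad t_i=p/P_{i-1}.
\]
Then $P_i\ge p$ and $P_i\ge y_1\cdots y_i$. In particular $0<t_i\le1$. Note that $t_i$ depends only on $u_1,\dots,u_{i-1}$. Set
\[
\Omega=\{u:0\le u_i\le1+\eta t_i\text{ for all }i\},\qquad
\tau^i(u)=\eta(y_i+t_i)=\eta P_i/P_{i-1}.
\]
Clearly $\tau^i\le2\eta\le1$, and the product telescopes: $\prod_i\tau^i=\eta^dP_d\ge p\eta^d$.

Next we check \eqref{eq:cov}. For fixed $u_1,\dots,u_{i-1}$, the map $u_i\mapsto u_i-\tau^i(u)$ is continuous and increasing, with slope at most $1+\eta$. It takes $[0,1+\eta t_i]$ onto an interval containing $[0,1]$. Substituting for $v_1,v_2,\dots,v_d$ in this order gives \eqref{eq:cov} with $J\equiv(1+\eta)^d$.

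It remains to bound the volume. We have
\[
t_i\le\min\Bigl\{1,\frac p{y_1\cdots y_{i-1}}\Bigr\}\le\Bigl(\frac p{y_1\cdots y_{i-1}}\Bigr)^{\theta}.
\]
So the integral of $t_i$ over $[0,1]^{i-1}$ is at most $p^\theta(1-\theta)^{-d}=k/n$. Classify the points of $\Omega\setminus[0,1]^d$ by the first index $i$ with $u_i>1$. Since $\eta d\le1/2$, we get
\[
\vol(\Omega)-1\le d\cdot\eta\,\frac kn\cdot(1+\eta)^d\le\frac{\sqrt e}{2}\cdot\frac dn\le\frac dn .\qedhere
\]
\end{proof}

\section{The Tent Lemma}\label{sec:tent}

The saving of $d^2$ per objective has three sources. Part (i) allows a shift that is longer by a factor $\sqrt d$. Part (ii) saves a factor $\sqrt d$ in the range of the objectives. Part (iii) allows us to ignore pairs of solutions at Hamming distance less than about $d$.

Put $h_0=d/\Lambda$. We will use $1\le\Lambda\le L\le d\le k$ and
\begin{equation}\label{eq:h0}
2en/h_0=2\Lambda e^L\le2e^{2L}.
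\end{equation}

\subsection{The Jacobian}

\begin{proof}[Proof of (i)]
We have $|S|\le e^{k\Lambda}$. For $\Lambda=L$ this follows from $|S|\le(en/k)^k$, and for $k=n$ from $|S|\le2^n$. Let
\[
Y=\max_{x\in S}\Bigl(-\sum_{j:\,x_j=1}\sum_i\psi'(U^i_j)\Bigr).
\]
The Shifting Lemma says that $\E|\PO|\le\E[\alpha e^{\eta Y}]$. For each $x$, the double sum consists of at most $kd$ independent uniform signs. So with $\mu=\sqrt{\Lambda/d}$,
\[
\E e^{\mu Y}\le|S|\,e^{\mu^2kd/2}\le e^{3k\Lambda/2}.
\]
Let $Y_0=5k\sqrt{\Lambda d}$. If $Y\le Y_0$, then $e^{\eta Y}\le e^{5d/2}$. If $Y>Y_0$, we use $\eta\le\mu/2$ and $\alpha\le|S|$ to get
\[
\alpha e^{\eta Y}\le e^{k\Lambda}e^{\mu Y-\mu Y_0/2}=e^{-3k\Lambda/2}e^{\mu Y}.
\]
So the event $Y>Y_0$ contributes at most $1$ to the expectation.
\end{proof}

\subsection{The number of boxes}

\begin{proof}[Proof of (ii)]
We have $\eps=d^{3/2}/(100\phi k\Lambda^{3/2})\le\sqrt d$. Tile $\R^d$ by boxes. Every tile that meets $\{Wx:x\in S\}$ is contained in
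\[
K=\{Wx:x\in S\}+[-\sqrt d,\sqrt d\,]^d .
\]
So there are at most $\vol(K)/\eps^d$ such tiles, and it suffices to show $\vol(K)\le(Ck\sqrt{\Lambda/d}\,)^d$. Note that the columns of $W$ have Euclidean length at most $3\sqrt d$.

Suppose first that $k=n$ and $\Lambda=1$. Then $K$ lies in a sum of $n+d$ segments, each of length at most $3\sqrt d$. The volume of a sum of segments is the sum of the absolute determinants of all $d$-element subsets of them~\cite{She74}. Hadamard's inequality gives
\[
\vol(K)\le\binom{n+d}{d}(3\sqrt d)^d\le(6en/\sqrt d)^d .
\]

Now suppose $\Lambda=L$. We use Maurey's sampling argument~\cite{Pis81}. For $x\in S$, the point $Wx/k$ is a convex combination of $0$ and the columns of $W$. Draw $q=\lceil h_0\rceil\le2d/L$ independent samples from this combination. Their average has expected squared distance at most $9d/q\le9L$ from $Wx/k$, so some possible average is within $3\sqrt L$ of it. By \eqref{eq:h0}, the number of possible averages, over all $x$, is at most
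\[
\binom{n+q}{q}\le(2en/q)^q\le(2e^{2L})^{2d/L}\le C^d .
\]
Hence $K$ is covered by $C^d$ Euclidean balls of radius $3k\sqrt L+d\le4k\sqrt L$. A ball of radius $R$ has volume at most $(R\sqrt{2\pi e/d}\,)^d$, and the claim follows.
\end{proof}

\subsection{The number of deep differences}

\begin{proof}[Proof of (iii)]
There are at most $(2en/h)^h$ vectors $\Delta\in\{-1,0,1\}^n$ with $|\Delta|=h\ge1$. We treat large and small $h$ separately.

\emph{Large supports are rarely deep.} Let $|\Delta|=h>h_0$ and $l\ge1$. By \eqref{eq:lev}, the event $\lev^i(\Delta)\ge l$ says that
\[
\sum_{j:\,\Delta_j\ne0}\psi(U^i_j)\le v,\qquad\text{where }v=\tfrac{8}{50}\,h_02^{-l}.
\]
The $h$ summands are independent and uniform on $[0,1/2]$. So this event has probability at most $(2v)^h/h!\le(2ev/h)^h\le2^{-lh}$. The rows are independent, and there are at most $2^{s+d}$ ways to write $s$ as an ordered sum of $d$ nonnegative integers. Hence $\Delta$ has depth at least $s$ with probability at most $2^{s+d}2^{-sh}$. By \eqref{eq:h0} and $2^s\ge4e^{2L}$, these vectors contribute to $\E D$ at most
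\[
2^{s+d}\sum_{h>h_0}(2e^{2L}2^{-s})^h\le2^{s+d}\le C^d .
\]

\emph{Small supports are few, or rarely short.} If $\Lambda=L$, then the total number of vectors with $|\Delta|\le h_0$ is at most $(2en/h_0)^{h_0}\le(2e^{2L})^{d/L}\le C^d$, and we are done.

So let $k=n$ and $\Lambda=1$, and let $1\le|\Delta|=h\le d$. The entries of $W$ and $Q(U)$ differ by at most $\eta/(4\phi)$. Thus $\|W\Delta\|_\infty\le\eps$ implies $\|Q(U)\Delta\|_\infty\le\eta d/(3\phi)$. By the Density Fact, each row satisfies this bound with probability at most $\eta d/\sqrt h=d^{3/2}/(2n\sqrt h)$. We use only the first $h$ rows. Since $(d/h)^h\le e^d$, the contribution to $\E D$, including $\Delta=0$, is at most
\[
1+\sum_{h=1}^d\Bigl(\frac{2en}{h}\cdot\frac{d^{3/2}}{2n\sqrt h}\Bigr)^h
=1+\sum_{h=1}^de^h(d/h)^{3h/2}\le C^d .\qedhere
\]
\end{proof}

\section{The Lower Bound Theorem}\label{sec:lower}

The construction has three ingredients. A random knapsack supplies the factor $(k^2/d^2)^d$, up to logarithms. Translated copies of it supply $\phi^d$; the use of translated copies for this purpose comes from~\cite{BGRR14}. Finally, giving each item $n/k$ interchangeable versions supplies the factor $n/k$.

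\subsection{A random knapsack}

Let $m\ge d$. Let $G$ be a $d\times m$ matrix with entries uniform on $[-1,1]$, and let $g\in\R^m$ have entries uniform on $[-6,6]$, all independent. For $\lambda$ in $\Gamma=[1/\sqrt d,\,2/\sqrt d\,]^d$, put $\sigma_j(\lambda)=\lambda\cdot G_j+g_j$. The \emph{$\lambda$-loss} of $y\in\{0,1\}^m$ is
\[
\max_{y'\in\{0,1\}^m}\sigma(\lambda)\cdot y'-\sigma(\lambda)\cdot y .
\]
It equals the sum of $|\sigma_j(\lambda)|$ over the coordinates where $y$ differs from a maximizer. We obtain many vectors of small loss by flipping coordinates with small $|\sigma_j|$, as in the work of Lueker~\cite{Lue82} and of Dyer and Frieze~\cite{DF89} on integrality gaps.

\begin{named}{Knapsack Lemma}
Let $\ell=\ln(em/d)$. There are a number $\zeta\in[0,m]$ and a finite set $\Gamma_0\subset\Gamma$ such that, with probability at least $3/4$, one can find sets $\mathcal Y_\lambda\subseteq\{0,1\}^m$ for $\lambda\in\Gamma_0$ with the following properties.
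\begin{enumerate}
\item[(i)] Every $y\in\mathcal Y_\lambda$ has $\lambda$-loss at most $\zeta$.
\item[(ii)] Distinct $y,y'\in\mathcal Y_\lambda$ satisfy $\|G(y-y')\|_1>2\zeta\sqrt d$.
\item[(iii)] No $y\in\{0,1\}^m$ has $\lambda$-loss at most $\zeta$ for two different $\lambda\in\Gamma_0$.
\item[(iv)] $\sum_\lambda|\mathcal Y_\lambda|\ge\bigl(m^2/(Cd^2\ell^3)\bigr)^d$.
\end{enumerate}
\end{named}

\begin{proof}
Let $q=\lceil16d\ell\rceil$ and $\beta=24q/m$. If $\beta>1$, the bound in (iv) is at most $1$ for large $C$. In that case we take $\zeta=0$, a single $\lambda$ and its maximizer. So assume $\beta\le1$, and put $\zeta=q\beta$ and $t=648q/m$.

The cube $\Gamma$ has volume $d^{-d/2}$, and a ball of radius $t$ has volume at most $(5t)^dd^{-d/2}$. So we can choose $\Gamma_0\subset\Gamma$ with pairwise Euclidean distances at least $t$ and $|\Gamma_0|=\lceil(5t)^{-d}\rceil\le e^{d\ell}$. For $\lambda\in\Gamma$, Chebyshev's inequality gives
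\begin{equation}\label{eq:cheb}
\Pr[\,|\lambda\cdot G_j|>4\,]\le1/12 .
\end{equation}

\emph{One direction.} Fix $\lambda\in\Gamma_0$, and call $j$ \emph{marginal} if $|\sigma_j(\lambda)|\le\beta$. Given $G_j$, this has probability at most $\beta/6$, with equality if $|\lambda\cdot G_j|\le4$. So $j$ is marginal with probability at least $\beta/12$. Conditioned on this, the density of $G_j$ is at most twice the uniform density. By the Chernoff bound there are at least $q$ marginal indices, except with probability $e^{-q/4}<0.02$.

Condition on a set of marginal indices of size at least $q$, and let $B$ consist of the first $q$ of them. The columns remain independent. The $2^q$ vectors that agree with the maximizer outside $B$ all have $\lambda$-loss at most $\zeta$. Call an ordered pair $(y,y')$ of them \emph{close} if $\|G(y-y')\|_1\le2\zeta\sqrt d$.

Suppose $|y-y'|\ge d$, and fix all but $d$ of the columns where $y$ and $y'$ differ. By the Density Fact, a signed sum of $d$ uniform columns has density at most $(2d)^{-d/2}$. An $\ell_1$-ball of radius $R$ has volume $(2R)^d/d!$. So the pair is close with probability at most
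\[
2^d\,(2d)^{-d/2}\,(4\zeta\sqrt d)^d/d!\le(16\zeta/d)^d .
\]
By Hoeffding's inequality, the fraction of pairs with $|y-y'|<d$ is at most $e^{-q/8}\le(d/m)^d\le(\zeta/d)^d$. By Markov's inequality, with probability at least $0.98$ the fraction of close pairs, the diagonal included, is at most $50(17\zeta/d)^d$. In that case Tur\'an's theorem gives a set $\mathcal Y_\lambda$ satisfying (i) and (ii) with
\[
|\mathcal Y_\lambda|\ge\tfrac1{50}\bigl(d/(17\zeta)\bigr)^d .
\]
If either step fails, we set $\mathcal Y_\lambda=\emptyset$. Each $\lambda$ fails with probability at most $0.04$. So with probability at least $0.9$, at least half of $\Gamma_0$ succeeds. Then $\sum_\lambda|\mathcal Y_\lambda|\ge\frac1{100}\bigl(d/(85t\zeta)\bigr)^d$, which gives (iv).

\emph{Two directions.} Fix distinct $\lambda,\lambda'\in\Gamma_0$. By the Density Fact, $|(\lambda-\lambda')\cdot G_j|<t/3$ has probability less than $1/2$. Together with \eqref{eq:cheb}, this shows that with probability at least $1/3$ the numbers $\lambda\cdot G_j$ and $\lambda'\cdot G_j$ lie in $[-4,4]$ and differ by at least $t/3$. Given this, $-g_j$ falls in the middle third between them with probability at least $t/108$. In that case $\sigma_j(\lambda)$ and $\sigma_j(\lambda')$ have opposite signs, and both have absolute value at least $t/9$.

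The expected number of such $j$ is at least $mt/324=2q$. So there are at least $q$ of them, except with probability $e^{-q/4}\le e^{-4d\ell}$. If there are, then the two losses of any $y$ add up to at least $qt/9=3\zeta$. A union bound over pairs shows that (iii) fails with probability at most $e^{-2d\ell}/2<0.1$.
\end{proof}

\subsection{Anchors}

The next lemma provides the positions of the translated copies.

\begin{named}{Anchor Lemma}
Let $a=\lfloor m/(2d)\rfloor\ge1$ and $R\ge d^{3/2}2^{-a}$. There are a matrix $M\in[-\frac12,\frac12]^{d\times m}$ and a set $\mathcal C\subseteq\{0,1\}^m$ with $|\mathcal C|\ge\bigl(ad^{3/2}/(36R)\bigr)^d$, such that $\|M(c-c')\|_1\ge R$ for all distinct $c,c'\in\mathcal C$.
\end{named}

\begin{proof}
A random $d\times d$ sign matrix has expected squared determinant $d!$. So some sign matrix $H$ has $|\det H|\ge\sqrt{d!}$. For each column $H_j$, give $M$ the columns $2^{-l}H_j/2$ for $l=1,\dots,a$, together with $a$ copies of $H_j/2$. Any remaining columns are zero.

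The points $Mc$ include $Hv/2$ for every $v\in[0,a]^d$ whose entries are multiples of $2^{-a}$. Take any $v\in[0,a]^d$ and round its entries to such multiples, independently and without bias. Each coordinate of $Hv/2$ changes by at most $\sqrt d\,2^{-a}$ in expected absolute value. So every point of $\frac12H[0,a]^d$ is within $\ell_1$-distance $R$ of some $Mc$.

Let $\mathcal C$ be maximal with the stated separation. The $\ell_1$-balls of radius $2R$ around the points $Mc$, $c\in\mathcal C$, then cover $\frac12H[0,a]^d$. Hence $|\mathcal C|\,(4R)^d/d!\ge(a/2)^d\sqrt{d!}$. The bound follows from $d!\ge(d/e)^d$.
\end{proof}

\subsection{The instances}

Both parts use the same construction, with parameters $r$, $\delta$ and $R$ chosen below. The hypotheses imply $k\ge8d$. Let $m=\lfloor k/2\rfloor$ and take $M$ and $\mathcal C$ from the Anchor Lemma, where $a=\lfloor k/(4d)\rfloor\ge k/(8d)$.

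There are $m$ \emph{fine} slots and $m$ \emph{coarse} slots, each containing $r$ variables. Any other variables are $0$ in all solutions. A solution picks at most one variable from each slot. Let $y\in\{0,1\}^m$ and $c\in\{0,1\}^m$ record which fine and coarse slots it uses. We require $c\in\mathcal C$, and write $S_c$ for the set of solutions with a given $c$.

Let $N$ be a $d\times n$ noise matrix with independent entries uniform on $[\delta-1/\phi,\,\delta]$, where $0<\delta\le1/(2\phi)$. We obtain $V$ from $N$ by adding $M_j$ to every column in the $j$th coarse slot. Since $\phi\ge2$, the entries of $V$ lie in $[-1,1]$.

Rank $\mathcal C$ so that a higher-ranked $c$ never has a larger value of $\sum_iM^ic$. The objective $w$ orders the solutions first by the rank of $c$, then by $g\cdot y$, and then arbitrarily. Here $g$ is uniform on $[-6,6]^m$ and independent of $V$. We bound the expectation over both $g$ and $V$, so some fixed $g$ does at least as well.

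In each part we will declare some fine slots \emph{active}. Every active slot will have a \emph{leader}: a variable $j$ that maximizes $\lambda\cdot N_j$ within the slot for all $\lambda\in\Gamma$ simultaneously. The leaders' columns, divided by $\delta$, will form a matrix $G$ distributed as in the Knapsack Lemma. Suppose that the conclusion of that lemma holds for $G$ and the corresponding entries of $g$.

\paragraph{Counting within one copy.} Fix $c\in\mathcal C$. Define the \emph{$\lambda$-score} of $x\in S_c$ as $\lambda\cdot Vx+\delta\,g\cdot y$. It is a sum over slots, and the choices in different slots do not constrain each other. Call $x$ \emph{$\lambda$-good} if its score is within $\delta\zeta$ of the maximum over $S_c$.

For each $\lambda\in\Gamma_0$, fix a choice of maximum score in the slots that are not active. Using leaders in the active slots, every member of $\mathcal Y_\lambda$ then gives a $\lambda$-good solution $x$. Choose $\hat x$ that is Pareto optimal within $S_c$ and equals or dominates $x$. Its score is at least that of $x$, so $\hat x$ is $\lambda$-good too. This has two consequences.

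First, the pattern of $\hat x$ on the active slots has $\lambda$-loss at most $\zeta$. By (iii), $\hat x$ determines $\lambda$. Second, $V(\hat x-x)\ge0$ and $\lambda\cdot V(\hat x-x)\le\delta\zeta$, so $\|V(\hat x-x)\|_1\le\delta\zeta\sqrt d$. By (ii), $\hat x$ determines the member of $\mathcal Y_\lambda$. We thus get $\sum_\lambda|\mathcal Y_\lambda|$ different solutions $\hat x$ in each $S_c$.

\paragraph{Comparing two copies.} A solution $x'$ that dominates $\hat x\in S_c$ must lie in some $S_{c'}$ with $c'$ ranked above $c$. Let $I=\{i:M^i(c-c')>0\}$. The entries of $M(c-c')$ have nonnegative sum and $\ell_1$-norm at least $R$, so $\sum_{i\in I}M^i(c-c')\ge R/2$. Domination therefore requires
\begin{equation}\label{eq:noise}
\sum_{i\in I}N^i(x'-\hat x)\ge R/2 .
\end{equation}
If \eqref{eq:noise} never holds, then $|\PO|\ge|\mathcal C|\sum_\lambda|\mathcal Y_\lambda|$. We now choose the parameters, starting with the simpler case.

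\paragraph{Proof of part (b).} Take $r=1$, $\delta=1/(2\phi)$ and $R=8\delta k\sqrt d$, and let all fine slots be active. Since $\phi\le2^{k/(8d)}\le2^a$, the Anchor Lemma applies and gives $|\mathcal C|\ge(\phi/C)^d$.

For a fixed set $I$ and a fixed difference of solutions, the sum in \eqref{eq:noise} has at most $dk$ independent terms, each uniform on $[-\delta,\delta]$. By Hoeffding's inequality it reaches $R/2$ with probability at most $e^{-8k}$. There are at most $2^d3^k\le6^k$ choices, so \eqref{eq:noise} never holds with probability at least $3/4$. Hence with probability at least $1/2$,
\[
|\PO|\ge\Bigl(\frac\phi C\Bigr)^d\Bigl(\frac{m^2}{Cd^2\ln^3(em/d)}\Bigr)^d .
\]
This proves (b). \qed

\paragraph{Proof of part (a).} We may assume that $k$ is large in terms of $d$. Otherwise the hypothesis bounds $\phi^dn/k$, and the claim is trivial for small $c_d$. Take
\[
r=\lfloor n/k\rfloor,\qquad\delta=\frac{r^{-1/d}}{4d\phi},\qquad R=70\,d^2k\delta .
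\]
Since $\phi r^{1/d}\le2^{k/(8d)}\le2^a$, the Anchor Lemma applies and gives $|\mathcal C|=\Omega_d(r\phi^d)$.

Call $F_j=\delta\mathbf 1-N_j$ the \emph{shortfall} of variable $j$. It is uniform on $[0,1/\phi]^d$. Call a fine slot \emph{clean} if one of its variables has shortfall in $[0,2\delta]^d$ and no other has shortfall in $[0,4d\delta]^d$. That variable is a leader: for all $\lambda\in\Gamma$ it has $\lambda\cdot F_j\le4\delta\sqrt d$, while the others have $\lambda\cdot F_j>4\delta\sqrt d$. The slots are clean independently, each with probability
\[
r(2\delta\phi)^d(1-1/r)^{r-1}\ge(2d)^{-d}/e .
\]
So with probability at least $3/4$ there are at least $m'=\lfloor(2d)^{-d}m/6\rfloor\ge d$ clean slots. Make the first $m'$ of them active. Given the clean slots and the identities of their leaders, the leaders' columns are independent and uniform on $[-\delta,\delta]^d$. So the Knapsack Lemma applies with $m'$ in place of $m$.

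It remains to rule out \eqref{eq:noise}. In any slot, the smallest value of $\|F_j\|_\infty$ has expectation at most
\[
\int_0^\infty e^{-r(\phi v)^d}\,dv\le r^{-1/d}/\phi=4d\delta .
\]
Let $Z$ be the sum over all slots of the smallest $\|F_j\|_1$ in the slot. By Markov's inequality, $Z\le16d^2k\delta$ with probability at least $3/4$.

Compare a $\lambda$-good solution $\hat x$ with the solution $x^\circ$ that uses the same slots but picks the smallest $\|F_j\|_1$ in each. Goodness gives $\lambda\cdot F\hat x\le\lambda\cdot Fx^\circ+\delta\zeta$, and hence $\|F\hat x\|_1\le2Z+\delta\zeta\sqrt d$. All entries of $N$ are at most $\delta$, and $\zeta\le k$. Therefore
\[
\sum_{i\in I}N^i(x'-\hat x)\le dk\delta+\|F\hat x\|_1\le34\,d^2k\delta<R/2 .
\]
The three events we have used hold together with probability at least $1/4$. When they do, $|\PO|=\Omega_d\bigl(r\phi^d(k^2/\ln^3k)^d\bigr)$. Since $r\ge n/(2k)$, this proves (a). \qed

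\section{Conclusion}

Our bounds determine the exponents of $n$, $k$, $d$ and $\phi$, but not the lower-order factors. For $k=n$ and $d\ge L^2$ they leave a gap of $O(L^3)$ per objective. For constant $d$, we do not know whether $(n/k)^\gamma$ can be replaced by a power of $\log(2n/k)$; the main obstacle is the $d$-way branching in the Packing Lemma. Our lower bound with the factor $n/k$ also has a constant $c_d$ that decays quickly with $d$.

The lower bounds use specially designed solution sets, so a particular problem such as spanning trees may have fewer than $v^{2d+1-o(1)}$ Pareto optima. Finally, the Shifting Lemma relies on the fact that a single change of the coefficients favors a $0/1$ vector over all its rivals. This fails for general integer vectors, and extending the Main Theorem to them appears to need another idea.

\end{document}
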